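\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\AFEG}{\textsc{AFEG}}

\title{Adaptive Frontier Exploration in $\Theta(n\log n)$ Time on Forests,\\ and Its Hardness with One Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive frontier exploration, the $n$ nodes of a graph carry hidden labels from a set of size $k$, distributed as a Markov random field. A policy uncovers one node at a time, moving outward from given roots, and seeks to maximize its expected discounted reward. Choo, Pan, Wang, Tambe, van Heerden and Johnson showed that a Gittins index policy is optimal on forests and computed it, for fixed $k$, in $O(n^2)$ time and space. We compute the same indices exactly in $O(n\log n)$ time and $O(n)$ space, and prove a matching $\Omega(n\log n)$ lower bound for algebraic computation trees. For general $k$, our running time is $O(nk^{\omega}\min\{h,k\log n\}+nk^2\log n)$, where $h$ is the height of the forest and $k^\omega$ is the cost of matrix multiplication. The exponent of $k$ is optimal at bounded height. We also show that exact efficient optimization ends at forests: on a tree with one added edge, finding an optimal move is \#P-hard, even with binary labels and the reward used in disease testing.
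\end{abstract}

\section{Introduction}

Suppose the nodes of a known graph have unknown, correlated labels. Selecting a node reveals its label and pays a reward, but a node can be selected only once the exploration has reached it. Each choice therefore affects the current reward, our beliefs about other labels, and the set of future choices. Choo et al.~\cite{CPW25} formalized this as follows.

\begin{definition}[Adaptive Frontier Exploration on Graphs, \AFEG{} \cite{CPW25}]
An instance consists of an $n$-node graph $\cG$ with a designated root in each component, a distribution $\cP$ of node labels in a finite set $\bOmega$ that is Markov with respect to $\cG$, rewards $r(X,v)$, and a discount factor $\beta\in(0,1)$. The \emph{frontier} is the set of unselected nodes that are roots or have a selected neighbor. At each step $t=1,\dots,n$, a policy selects a frontier node $X$, observes its label $v$, and earns $\beta^{t-1}r(X,v)$. We write $\OPT$ for the largest expected total reward of a policy.
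\end{definition}

The main result of \cite{CPW25} (Theorems 3 and 6) is that on forests a Gittins index policy is optimal and can be computed in time and space quadratic in $n$. Two questions remain. Is quadratic cost necessary? Can an optimal policy be found efficiently on graphs that are close to forests? We answer the first negatively, and the second negatively unless $\mathrm{FP}=\#\mathrm{P}$.

\subsection{Motivating application: network-based disease testing}

In the application of \cite{CPW25}, nodes are people, edges are contacts, and the label in $\{0,1\}$ is infection status. The reward $r(X,v)=v$ favors finding positive cases early. Both questions arise here. The quadratic algorithm serves as a subroutine in later work on networks that are revealed during testing \cite{KCK26}, and three of the five contact networks studied in \cite{CPW25} contain cycles.

\subsection{Our contributions}

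\paragraph{Contribution 1: Exact indices in near-linear time and linear space.}
For any fixed label set, we compute all Gittins indices of any forest deterministically in $O(n\log n)$ time and $O(n)$ space (Theorem~\ref{thm:main}). The previous bound was $O(n^2)$ for both. We use the same model of computation and the same oracle calls to $\cP$.

\paragraph{Contribution 2: Matching lower bounds.}
Even one index requires $\Omega(n\log n)$ operations with binary labels. For large label sets, one matrix multiplication per node is necessary, and our algorithm attains this exponent on forests of bounded height (Theorem~\ref{thm:lower}).

\paragraph{Contribution 3: The effect of cycles.}
A single triangle makes it \#P-hard to find an optimal move in disease testing (Theorem~\ref{thm:hard}). This holds although every conditional probability in our instances is easy to compute. On the positive side, Theorem~\ref{thm:main} gives a simple approximation guarantee for graphs with few nodes on cycles (Corollary~\ref{cor:general}).

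\section{Preliminaries and related work}

\textbf{Notation.}
Let $k=|\bOmega|\ge2$ and $n\ge2$. Logarithms are binary, $x^+=\max\{x,0\}$, and $\odot$ is the coordinatewise product. We use one symbol for a node and its label. Every policy makes $n$ moves, so an increasing affine change of rewards preserves optimal policies. We therefore assume $r\in[0,1]$ and put $M=1/(1-\beta)$. As in \cite{CPW25}, $\cP$ factorizes over cliques, so separation in $\cG$ implies conditional independence.

In a rooted forest, $\Pa(X)$ and $\Ch(X)$ are the parent and children of $X$. The subtree of $X$ has $n_X$ nodes, including $X$. The height $h$ is the largest number of nodes on a root-to-leaf path. Put
\[
P_X(b,v)=\cP(X=v\mid \Pa(X)=b),\qquad \rho_{X,b}=\sum_v P_X(b,v)\,r(X,v).
\]
For a root, every row of $P_X$ is its marginal distribution. If $b$ has probability zero, any probability vector may serve as row $b$.

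\paragraph{Model of computation.}
Arithmetic operations and comparisons have unit cost, as does an oracle call for an entry of $P_X$. A number occupies one unit of space. Fix $\omega\in(2,3]$ such that $k\times k$ real matrices can be multiplied in $O(k^\omega)$ time and $O(k^2)$ space. Ordinary multiplication gives $\omega=3$. Any $\omega$ above the exponent of matrix multiplication, denoted $\omega_*<2.38$, is admissible \cite{BCS97}.

\paragraph{Gittins indices and branching bandits.}
Index policies for branching bandits go back to Weiss \cite{Wei88}. We use the recursion of Keller and Oldale \cite{KO03}, which builds on Whittle's retirement formulation \cite{Whi80}. Its piecewise linearity and the linear bound on its number of pieces are due to \cite{CPW25}. General index algorithms include the adaptive greedy method \cite{BN96} and, for non-branching chains with $N$ states, an $O(N^{2.53})$ algorithm \cite{GGK22}. For a different objective on series-parallel attack graphs, Tan, Chin and Ling \cite{TCL26} compute indices in time and space proportional to the number of states times the height of the decomposition. That product is quadratic in the worst case. We know of no earlier subquadratic algorithm for \AFEG{} on arbitrary forests.

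\paragraph{Scheduling and data structures.}
Deterministic scheduling under tree precedence is solved in $O(n\log n)$ time by merging jobs into composite jobs \cite{Hor72,AH73}; see \cite{GG81} for discounted costs. In \AFEG{}, the order within a subtree depends on the observed labels, so there is no fixed sequence to merge. We use standard tools instead: heavy children \cite{ST83}, batch insertion into balanced trees \cite{BT79}, lazy propagation, and Huffman merging \cite{Huf52}.

\paragraph{Search with order constraints.}
Pandora's box with Markov rewards is solvable in polynomial time on forests \cite{YZMX25}, while general precedence constraints make it NP-hard \cite{BFLL20}. Our hardness result needs only one cycle. The cycle behaves as a bandit superprocess whose best action depends on the outside option, an obstacle identified in \cite{Whi80}. Encoding a counting problem in an expected maximum is a familiar device in stochastic programming \cite{DS06}.

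\section{A near-linear Gittins index algorithm for \AFEG{}}

The algorithm of \cite{CPW25} writes down value functions with up to $\Theta(kn_X)$ pieces at each node $X$, which is quadratic on a path. We avoid writing them down. Their slopes pass from child to parent by a few affine maps on intervals, and these maps can be applied lazily.

\subsection{Reduction to branching bandits}

For $m\in[0,M]$, define from the leaves upward
\begin{align*}
\Phi_{X,v}(m)&=M-\int_m^M\prod_{Y\in\Ch(X)}\phi'_{Y,v}(x)\,dx,\\
f_{X,b}(m)&=\rho_{X,b}+\beta\sum_vP_X(b,v)\,\Phi_{X,v}(m),
\qquad \phi_{X,b}(m)=\max\{m,f_{X,b}(m)\}.
\end{align*}
Empty products equal $1$. The \emph{index} of $X$ when its parent has label $b$ is\footnote{Equation (3) of \cite{CPW25} prints $\ge$ where equality is intended.}
\[
g(X,b)=\min\{m\in[0,M]:\phi_{X,b}(m)=m\}.
\]
The \textsc{Gittins} policy always selects a frontier node of largest index.

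\begin{theorem}[{\cite[Theorem 1]{KO03}, in the form of \cite[Section 3.1]{CPW25}}]\label{thm:KO}
On a forest, \textsc{Gittins} is optimal. Moreover, $\phi_{X,b}(m)$ is the optimal value of exploring the subtree of $X$, given parent label $b$, when one may stop at any time, including at the start or the end, for a payment $m$ discounted to that time.
\end{theorem}

\subsection{Slopes and their representation}

A \emph{profile} is a right-continuous step function $[0,M)\to\R^k$. Let $d_X=(d_{X,b})_b$ and $e_X=(e_{X,b})_b$ be the right derivatives of $(\phi_{X,b})_b$ and $(f_{X,b})_b$.

\begin{lemma}\label{lem:slopes}
Both $d_X$ and $e_X$ are profiles whose breakpoints lie among the $kn_X$ indices of the subtree of $X$. They satisfy
\begin{equation}\label{eq:slopes}
e_X(m)=\beta P_X\bigodot_{Y\in\Ch(X)}d_Y(m)\in[0,\beta]^k,\qquad
d_{X,b}(m)=\begin{cases}e_{X,b}(m)&m<g(X,b),\\ 1&m\ge g(X,b).\end{cases}
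\end{equation}
The index $g(X,b)$ is the unique $g\in[0,M]$ with $\int_g^M(1-e_{X,b})=1-\rho_{X,b}$, and
\begin{equation}\label{eq:bounds}
M\rho_{X,b}\le g(X,b)\le M-1+\rho_{X,b}.
\end{equation}
\end{lemma}

If all children but one are fixed, then $e_X$ is linear in the profile of the remaining child. Finding an index requires only integrals of $e_X$. Since affine maps commute with averages, a balanced tree can maintain these integrals without visiting most pieces. Write
\[
\lambda(q,t)=\min\{t,\;q\log(2+t/q)\}.
\]

\begin{lemma}\label{lem:ds}
Let $t\ge1$ be an integer. A profile $u$ with at most $kt$ stored breakpoints can be kept in $O(k^2t)$ space under the following operations, provided the result also has at most $kt$ stored breakpoints.
\begin{itemize}
\item \textsc{Multiply}$(A)$ replaces $u$ by $Au$, for a $k\times k$ matrix $A$, in time $O(k^\omega)$.
\item \textsc{Update}$(a,c)$ replaces $u$ by $a\odot u+c$ in time $O(k^\omega\lambda(q,t)+kq)$. Here $a,c$ are profiles given as one sorted list with at most $q$ breakpoints, where $q\ge1$. These are added to the stored breakpoints.
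\item \textsc{Solve}$(\rho)$, for $0\le u\le\beta$ and $\rho\in[0,1]^k$, returns all $k$ solutions $g_b$ of $\int_{g_b}^M(1-u_b)=1-\rho_b$ in time $O(k^\omega\lambda(k,t))$.
\item \textsc{List} outputs all pieces in order in time $O(k^\omega t)$.
\end{itemize}
The representation does not depend on $t$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:alg}.

\subsection{The algorithm}

Algorithm~\ref{alg} hands the data structure of a largest child to its parent and modifies it in place. The other children are called \emph{light}. Only their profiles are ever listed.

\begin{algorithm}[htb]
\caption{Computing all indices of a rooted forest.}\label{alg}
\begin{algorithmic}[1]
\For{each node $X$, children before parents}
\State $u\gets$ the structure of a child $H$ maximizing $n_H$, or the constant profile $\mathbf 1$ if $X$ is a leaf
\If{$X$ has light children}
\State \textsc{List} $d_Y$ for each light child $Y$, give the list weight $n_Y$, and free its structure\label{l:list}
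\State Multiply the two lists of least weight, adding their weights, until one list $a$ remains\label{l:huff}
\State \textsc{Update}$(a,0)$\label{l:light}
\EndIf
\State \textsc{Multiply}$(\beta P_X)$\label{l:mult}\Comment{now $u=e_X$}
\State $g(X,\cdot)\gets\textsc{Solve}(\rho_{X,\cdot})$
\State \textsc{Update}$(a,\mathbf1-a)$, where $a_b(m)=\mathbf 1[m<g(X,b)]$\label{l:mask}\Comment{now $u=d_X$}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
On a forest of height $h$, Algorithm~\ref{alg} computes all Gittins indices exactly in time
\[
O\big(nk^\omega\min\{h,\,k\log n\}+nk^2\log n\big),
\]
with $O(nk^2)$ space and at most $nk^2$ oracle calls. For fixed $k$, this is $O(n\log n)$ time and $O(n)$ space, uniformly in $\beta$ and in the shape of the forest. A complete run of the optimal policy takes $O(n\log n)$ further time.
\end{theorem}

For fixed $k$, a light child $Y$ of $X$ costs $O(n_Y\log(n_X/n_Y))$. Charging this to the nodes in the subtree of $Y$ gives a sum that telescopes along each root path. Appendix~\ref{app:alg} has the full proof.

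\paragraph{Dependence on the number of labels.}
The bounds in \cite[Theorem 6]{CPW25} are stated as $O(n^2k^2)$ time and $O(n^2k)$ space. Each count omits a factor $k$. A node forms $k$ weighted sums of $k$ functions, and each of the $nk$ stored functions can have order $nk$ pieces. The argument there thus gives $O(n^2k^3)$ time and $O(n^2k^2)$ space. Indeed, by Theorem~\ref{thm:lower}(ii), the stated time bound at $n=7$ would imply $\omega_*=2$. Our time is always $O(n^2k^\omega)$, so it is no worse than the corrected bound for any $n$ and $k$.

\subsection{Extension to general graphs}

Call the components left after deleting all bridges of $\cG$ its \emph{clusters}. Let $\kappa$ be the size of a largest cluster, and let $\sigma=\sum_K(|K|-1)$, summed over clusters $K$. Forests have $\kappa=1$ and $\sigma=0$.

\begin{corollary}\label{cor:general}
On any graph, with nonnegative rewards and oracle access to conditional probabilities, a policy of value at least $\beta^\sigma\OPT$ can be computed in $O(k^{\kappa(\omega+1)}n\log n)$ time.
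\end{corollary}

The idea is to replace each cluster by a path whose labels remember the earlier labels of that cluster. See Appendix~\ref{app:alg}.

\section{Lower bounds}

\subsection{The cost of computing indices}

We use algebraic computation trees over $\R$, with operations $+,-,\times,\div$, arbitrary constants, and sign tests. The forest, the rewards and $\beta=1/2$ are fixed. The input consists of the tables $P_X$. These are the only probabilities read by Algorithm~\ref{alg} or, once roots are chosen, by the algorithm of \cite{CPW25}.

\begin{theorem}\label{thm:lower}
Computing just the indices of the roots requires, in the worst case,
\begin{enumerate}
\item[(i)] $\Omega(n\log n)$ operations on a star with binary labels and $r(X,v)=v$;
\item[(ii)] $\Omega(nk^{\omega_*})$ operations on a forest of height $5$, for $n\ge7$ and $k\ge3$.
\end{enumerate}
\end{theorem}

In (i), the root index is a different linear function for each ordering of the leaves. In (ii), the root index of a seven-node tree encodes the trace of a product of three matrices. The proofs are in Appendix~\ref{app:lower}.

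\subsection{One cycle makes optimal exploration hard}

Here probabilities are rationals written in binary, and time is measured on a Turing machine.

\begin{theorem}\label{thm:hard}
Finding an optimal second move in \AFEG{}, and computing $\OPT$, are \#P-hard under polynomial-time Turing reductions. This holds even when $\cG$ is a tree plus one edge, $\bOmega=\{0,1\}$, $r(X,v)=v$, $\beta=1/2$, and $\cP$ is an explicit product of distributions on at most two nodes each.
\end{theorem}

The cycle is a triangle at the root. Which of its other two nodes should be selected first depends on whether the value of the remaining leaves exceeds a threshold. That value is a random subset sum, which the policy can learn beforehand. Deciding whether it is worth learning amounts to counting subset-sum solutions. Appendix~\ref{app:hard} gives the reduction.

\section{Conclusion and discussion}

For a fixed label set, the Gittins indices of a forest have arithmetic complexity $\Theta(n\log n)$ and can be computed in linear space. Unless $\mathrm{FP}=\#\mathrm P$, no polynomial-time optimal policy exists for graphs with one cycle, and hence none exists for graphs of treewidth two.

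\paragraph{Limitations.}
Like the bounds of \cite{CPW25}, Theorem~\ref{thm:main} counts exact arithmetic operations. It does not bound bit complexity or rounding error, and we report no experiments. For deep forests, a factor of about $k$ separates our upper and lower bounds in their dependence on $k$. Theorem~\ref{thm:hard} uses exponentially small differences in value, so it does not exclude approximation schemes. Corollary~\ref{cor:general} is useful only when few nodes lie on cycles.

\begin{thebibliography}{YZMX25}
\small
\bibitem[AH73]{AH73} D. Adolphson and T. C. Hu. Optimal linear ordering. \emph{SIAM J. Appl. Math.} 25, 1973.
\bibitem[BCS97]{BCS97} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem[BFLL20]{BFLL20} S. Boodaghians, F. Fusco, P. Lazos and S. Leonardi. Pandora's box problem with order constraints. arXiv:2002.06968, 2020.
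\bibitem[BN96]{BN96} D. Bertsimas and J. Ni\~no-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems. \emph{Math. Oper. Res.} 21, 1996.
\bibitem[BS83]{BS83} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
\bibitem[BT79]{BT79} M. R. Brown and R. E. Tarjan. A fast merging algorithm. \emph{J. ACM} 26, 1979.
\bibitem[CPW$^+$25]{CPW25} D. Choo, Y. Pan, T. Wang, M. Tambe, A. van Heerden and C. Johnson. Adaptive frontier exploration on graphs with applications to network-based disease testing. arXiv:2505.21671, 2025.
\bibitem[DS06]{DS06} M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. \emph{Math. Program.} 106, 2006.
\bibitem[GG81]{GG81} K. D. Glazebrook and J. C. Gittins. On single-machine scheduling with precedence relations and linear or discounted costs. \emph{Oper. Res.} 29, 1981.
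\bibitem[GGK22]{GGK22} N. Gast, B. Gaujal and K. Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. arXiv:2203.05207, 2022.
\bibitem[Hor72]{Hor72} W. A. Horn. Single-machine job sequencing with treelike precedence ordering and linear delay penalties. \emph{SIAM J. Appl. Math.} 23, 1972.
\bibitem[Huf52]{Huf52} D. A. Huffman. A method for the construction of minimum-redundancy codes. \emph{Proc. IRE} 40, 1952.
\bibitem[KCK$^+$26]{KCK26} A. Kangaslahti, D. Choo, L. Kong, M. Tambe, A. van Heerden and C. Johnson. Policy-embedded graph expansion: Networked HIV testing with diffusion-driven network samples. arXiv:2601.16233, 2026.
\bibitem[KO03]{KO03} G. Keller and A. Oldale. Branching bandits: a sequential search process with correlated pay-offs. \emph{J. Econom. Theory} 113, 2003.
\bibitem[Sch81]{Sch81} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10, 1981.
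\bibitem[ST83]{ST83} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26, 1983.
\bibitem[Str73]{Str73} V. Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264, 1973.
\bibitem[TCL26]{TCL26} R. K. M. Tan, H. H. Chin and C. K. Ling. Security games on series-parallel attack graphs with adaptive attackers. arXiv:2608.21259, 2026.
\bibitem[Val79]{Val79} L. G. Valiant. The complexity of computing the permanent. \emph{Theoret. Comput. Sci.} 8, 1979.
\bibitem[Wei88]{Wei88} G. Weiss. Branching bandit processes. \emph{Probab. Engrg. Inform. Sci.} 2, 1988.
\bibitem[Whi80]{Whi80} P. Whittle. Multi-armed bandits and the Gittins index. \emph{J. Roy. Statist. Soc. B} 42, 1980.
\bibitem[YZMX25]{YZMX25} Y. Yang, R. Zhang, J. Morgenstern and H. Xu. Markovian Pandora's box. arXiv:2502.00228, 2025.
\end{thebibliography}

\appendix
\section{Deferred proof details}

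\subsection{Gittins proofs}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:slopes}]
Use induction from the leaves. The children's profiles take values in $[0,1]^k$. Differentiating $f_{X,b}$ gives the formula for $e_X$, and $0\le e_X\le\beta$ because $P_X$ is stochastic. Since $\beta M=M-1$,
\[
f_{X,b}(m)-m=\rho_{X,b}-1+\int_m^M(1-e_{X,b}).
\]
The integrand lies in $[1-\beta,1]$. The right side is therefore continuous and strictly decreasing, nonnegative at $0$, and nonpositive at $M$. Its unique zero is $g=g(X,b)$. We have $\phi_{X,b}=f_{X,b}$ below $g$ and $\phi_{X,b}(m)=m$ from $g$ onward. This proves \eqref{eq:slopes} and the claim about breakpoints. Finally, $(1-\beta)(M-g)\le1-\rho_{X,b}\le M-g$, which is \eqref{eq:bounds}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ds}]
\textbf{Representation.}
Group consecutive pieces into \emph{blocks} of $k$ to $2k-1$ pieces. If there is only one block, it may be smaller. The blocks are the leaves of a tree in which all leaves have equal depth and internal vertices have two or three children. We call the vertices of this tree \emph{cells}.

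There are at most $\lfloor(kt+1)/k\rfloor=t$ blocks, and thus at most $t/2^j$ cells at height $j$. Any set with $O(q)$ cells on each level therefore has size
\begin{equation}\label{eq:count}
O\Big(\sum_{j\ge0}\min\{q,t/2^j\}\Big)=O(\lambda(q,t)).
\end{equation}

A block stores the endpoints and a vector for each of its pieces. Every cell $z$ stores the interval $I_z$ it covers, a pending affine map $T_z:\R^k\to\R^k$, and a vector $\mu_z$. This takes $O(k^2)$ space per cell. Define $u_z$ on $I_z$ by concatenating the functions $u_{z'}$ of the children of $z$, or the stored pieces if $z$ is a block, and then applying $T_z$. We maintain the invariant
\[
u_{\rm root}=u,\qquad \mu_z=\frac1{|I_z|}\int_{I_z}u_z\quad\text{for every cell }z.
\]
If all proper ancestors of $z$ carry the identity map, then $u_z=u$ on $I_z$.

To \emph{apply} an affine map $T$ to $z$, set $T_z\gets T\circ T_z$ and $\mu_z\gets T(\mu_z)$. This replaces $u_z$ by $T\circ u_z$ and keeps its average correct. To \emph{push} $z$, apply $T_z$ to each child, or to each stored vector, and reset $T_z$ to the identity. This leaves $u_z$ unchanged. Both actions cost $O(k^\omega)$; in a block, the vectors are transformed together as a matrix with fewer than $2k$ columns.

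\medskip\noindent\textbf{Multiply and List.}
For \textsc{Multiply}, apply $x\mapsto Ax$ to the root. For \textsc{List}, push all $O(t)$ cells from the top down and read the blocks.

\medskip\noindent\textbf{Update.}
Call $z$ \emph{cut} if a breakpoint of $(a,c)$ lies in the interior of $I_z$. Traverse the tree from the root, in left-to-right order. At an uncut cell, $a$ and $c$ are constant, so apply $x\mapsto a\odot x+c$ and do not descend. At a cut cell, push it and visit its children. If it is a block, refine its pieces at the new breakpoints and transform each vector directly. A single pointer moving forward through the list $(a,c)$ decides in constant time whether the current cell is cut.

Each level has at most $q$ cut cells and at most $3q$ visited cells. The cut blocks contain, after refinement, at most $q$ new pieces in addition to $O(k)$ old pieces each. By \eqref{eq:count}, the traversal costs $O(k^\omega\lambda(q,t)+kq)$.

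Now restore the size constraints and the averages of cut cells from the bottom up. These cells carry identity maps, so splitting them does not change $u$. Put $\ell=k$ for blocks and $\ell=2$ for other cells. Replace a cell with $p\ge2\ell$ entries by $\lfloor p/\ell\rfloor$ cells with $\ell$ to $2\ell-1$ entries each. If the root splits, create a new root and treat it in the same way. A cell that gained $j$ entries produces at most $j$ additional cells. At most $q$ pieces were added, so $O(q)$ cells are rebuilt on each level. Each costs $O(k^2)$, and \eqref{eq:count}, applied to the resulting tree, bounds the total.

\medskip\noindent\textbf{Solve.}
The function $G_b(m)=\int_m^M(1-u_b)$ is continuous and strictly decreasing, with $G_b(0)\ge1$ and $G_b(M)=0$. For each $b$, descend from the root through cells whose closed intervals contain $g_b$, keeping the value of $G_b$ at the right endpoint. Push the current cell unless it was already pushed during this call. A child $z'$ then contributes $|I_{z'}|(1-\mu_{z',b})$ to the integral, so the next cell is found in constant time. In the final block, scan the pieces and solve one linear equation.

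At most $k$ cells per level are pushed, at total cost $O(k^\omega\lambda(k,t))$. Apart from pushes, each of the $k$ descents costs $O(k+\lambda(k,t))$, which is within the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By induction and Lemma~\ref{lem:slopes}, $u=e_X$ after line~\ref{l:mult}, \textsc{Solve} returns the indices of $X$, and $u=d_X$ after line~\ref{l:mask}. Every stored breakpoint is an index from the subtree of $X$, so Lemma~\ref{lem:ds} applies with $t=n_X$.

With sums over the light children $Y$ of $X$, put
\[
s_X=\sum_Yn_Y,\qquad \Lambda_X=\sum_Yn_Y\log(n_X/n_Y).
\]
A light child has $n_Y\le n_X/2$, so $s_X\le\min\{n_X,\Lambda_X\}$. We also have
\begin{equation}\label{eq:sums}
\sum_Xn_X\le nh,\qquad \sum_X\Lambda_X\le n\log n.
\end{equation}
The first sum counts each node once per ancestor, itself included. For the second, charge $\log(n_X/n_Y)$ to every node in the subtree of $Y$. Even if all edges on a node's root path were charged, the charges would telescope to at most $\log n$.

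Line~\ref{l:list} costs $O(k^\omega s_X)$. In line~\ref{l:huff}, multiplying two lists of total weight $w$ costs $O(k^2w)$. The merges form a Huffman tree, which minimizes weighted leaf depth \cite{Huf52}. The depths $\lceil\log(s_X/n_Y)\rceil$ satisfy Kraft's inequality, so the merges cost
\[
O\Big(k^2\sum_Yn_Y\big(1+\log(s_X/n_Y)\big)\Big)=O(k^2\Lambda_X).
\]
Choosing the lists with a heap costs $O(n\log n)$ over the whole algorithm.

Line~\ref{l:light} has $q=ks_X$. Since $2+x\le x^2$ for $x\ge2$,
\[
q\log(2+n_X/q)\le k\sum_Yn_Y\log(2+n_X/n_Y)\le2k\Lambda_X.
\]
Its cost is thus $O(k^\omega\min\{n_X,k\Lambda_X\})$. Lines~\ref{l:mult}--\ref{l:mask}, including sorting the $k$ indices and listing $a$, cost $O(k^\omega\min\{n_X,k\log n\})$. Summing with \eqref{eq:sums} gives the time bound.

The structures and lists alive at any moment belong to disjoint subtrees and use $O(k^2)$ space per node of those subtrees. Each table $P_X$ is read once. Finally, \textsc{Gittins} is run by keeping the frontier in a heap, which each node enters and leaves once. It is optimal by Theorem~\ref{thm:KO}.
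\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
The clusters and bridges form a rooted forest, found in $O(n\kappa)$ time. The \emph{entry} of a cluster is its root, if it contains one, and otherwise its endpoint of the bridge toward the root. Form a forest $\cG'$ by arranging each cluster as a path, in breadth-first order from its entry, and attaching that entry to the last node of the parent cluster. Label the $i$th node of a path by the tuple of the first $i$ original labels on that path. Keep its original reward. There are at most $k^\kappa$ labels per node.

The new labels are Markov on $\cG'$. For an entry, the parent's new label involves only nodes on the root side of the bridge and includes the bridge's endpoint on that side. That endpoint separates the two sides. For any other node, the parent's new label consists of the earlier labels of its cluster. These include the entry, which separates the cluster and its descendants from the rest. In both cases, the subtree is independent of all other nodes given the parent's new label.

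Every policy for $\cG'$ is feasible in $\cG$ with the same reward. Conversely, simulate an optimal policy for $\cG$ as follows. When it first enters a cluster, necessarily at the entry, select the whole cluster, and skip its later moves there. This is feasible in $\cG'$. A node originally selected at time $t$ is now selected by time $t+\sigma$. Rewards are nonnegative, so the optimum for $\cG'$ is at least $\beta^\sigma\OPT$. Apply Theorem~\ref{thm:main} to $\cG'$.
\end{proof}

\subsection{Algebraic lower bounds}\label{app:lower}

\begin{lemma}\label{lem:root}
Let $\beta=1/2$. Suppose a $j$-node tree has a root of expected reward $0$, and $\rho_{X,b}\ge1/2$ for all other nodes $X$ and all $b$. Then the root has index $\OPT/(1-2^{-j})$.
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, all non-root indices are at least $1$. Induction in \eqref{eq:slopes} gives $e_{X,b}=2^{-n_X}$ on $[0,1)$ for every node $X$. At the root, Theorem~\ref{thm:KO} then gives $f(m)=\OPT+2^{-j}m$ on $[0,1]$. Since $\OPT\le1-2^{1-j}$, the fixed point $\OPT/(1-2^{-j})$ lies in this interval.
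\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose a computation tree outputs given polynomials on a nonempty open set of parameters. Its finitely many paths partition this set into semialgebraic sets, one of which has nonempty interior. The straight-line program along that path computes the polynomials identically.

\medskip\noindent\textbf{Part (i).}
Give the root label $0$. Let the $n-1$ leaves be independent, with means $x_i\in(1/2,1)$. Then $\OPT=\sum_i2^{-i}x_{(i)}$, where $x_{(1)}\ge x_{(2)}\ge\cdots$. By Lemma~\ref{lem:root}, the root index is a different linear function on each of the $(n-1)!$ open regions given by strict orderings. Each function needs its own path, so the depth is at least $\log_3((n-1)!)$.

\medskip\noindent\textbf{Part (ii).}
Let $\ell=k-1$ and $\bOmega=\{0,\dots,\ell\}$. Consider the tree with edges
\[
R\to U,\qquad U\to Y\to Y',\qquad U\to V\to Z\to Z'.
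\]
The label $R$ is constant, $U$ is uniform, $Y'=Y$ and $Z'=Z$. Each of $V,Y,Z$ is $0$ if its parent is $0$. For $u,v,j\in\{1,\dots,\ell\}$, use the parameters
\[
A_{ju}=\cP(Y\ge j\mid U=u),\quad B_{uv}=\cP(V=v\mid U=u),\quad C_{vj}=\cP(Z\ge j\mid V=v).
\]
Their admissible values contain an open subset of $\R^{3\ell^2}$, and the tables are affine in them. The reward is $0$ at $R$ and $1$ at $U,V,Y,Z$. At $Y'$ and $Z'$, label $j$ pays $(\ell+j)/(2\ell)$.

Selecting $R,U,V,Y,Z$ and then the better leaf first collects the non-root rewards in decreasing order for every outcome. It is therefore optimal, and
\[
\OPT=\frac{123}{128}+\frac{2\E Y+2\E Z-\E\min\{Y,Z\}}{128\,\ell},\qquad
\E\min\{Y,Z\}=\sum_{j=1}^\ell\cP(Y\ge j,\,Z\ge j)=\frac{\operatorname{tr}(ABC)}k.
\]

Take $N=\lfloor n/7\rfloor$ independent copies with separate parameters, and add isolated nodes. Suppose depth $T$ suffices to compute the root indices. They depend on every entry of every $A$, and each table entry involves at most two of these. Hence $T=\Omega(N\ell^2)$. The means $\E Y$ and $\E Z$ cost $O(\ell^2)$ operations per copy. By Lemma~\ref{lem:root}, a straight-line program of length $O(T)$ computes $\sum_{i=1}^N\operatorname{tr}(A^{(i)}B^{(i)}C^{(i)})$.

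We now use three classical results, all presented in \cite{BCS97}. First, all first partial derivatives of a function can be computed at a constant multiple of its cost \cite{BS83}. Differentiating in the entries of the $C^{(i)}$ yields all products $A^{(i)}B^{(i)}$ in $O(T)$ operations. Second, the tensor rank of a real bilinear map is at most twice the number of multiplications and divisions needed to compute it \cite{Str73}. Third, the asymptotic sum inequality \cite{Sch81} implies that $N$ independent $\ell\times\ell$ matrix products have rank at least $N\ell^{\omega_*}$ for $\ell\ge2$. Thus $T=\Omega(N\ell^{\omega_*})=\Omega(nk^{\omega_*})$.
\end{proof}

\subsection{Hardness with one cycle}\label{app:hard}

The reduction solves forest instances as a subroutine, so we first bound their bit complexity.

\begin{lemma}\label{lem:bits}
For a forest with rational data, $\OPT$ is computable in polynomial time on a Turing machine.
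\end{lemma}

\begin{proof}
Adding a common root with constant label and reward $0$ multiplies $\OPT$ by $\beta$, so assume the forest is a tree. Let $J$ be the product of the input denominators. By \eqref{eq:slopes}, all values of $d_X$ and $e_X$ are multiples of $J^{-2n_X}$ in $[0,1]$. By Theorem~\ref{thm:KO}, $f_{X,b}$ is the maximum of functions $\alpha+\gamma m$, one for each deterministic policy with stopping that begins with $X$. Here $0\le\alpha\le n$, $0\le\gamma\le\beta$, and both are multiples of $J^{-2n-1}$. Each index has the form $\alpha/(1-\gamma)$ and so has polynomial length. Evaluating Lemma~\ref{lem:slopes} with explicit lists thus takes polynomial time, and one more integral gives $\OPT=f_{{\rm root},b}(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{A hard expectation.}
Let $a_1,\dots,a_N$ be positive integers with sum $S$, where $N\ge2$. Let $Y_1,\dots,Y_N$ be independent bits of mean $7/8$. For integers $0\le s\le S$, put
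\[
F(s)=\E\,(a\cdot Y-s)^+.
\]
We claim that computing $F(s)$ is \#P-hard. Take a balanced bipartite graph on vertices $0,\dots,2\nu-1$ with $N>\nu$ edges and no isolated vertex. Give edge $\{u,v\}$ weight $(N+1)^u+(N+1)^v$, and put $s=\sum_u(N+1)^u$, so that $0<s<S$. No carries occur in base $N+1$. The edge sets of weight $s$ are therefore exactly the perfect matchings, and
\[
F(s-1)-2F(s)+F(s+1)=\Pr(a\cdot Y=s)=7^\nu8^{-N}\cdot\#\{\text{perfect matchings}\}.
\]
Counting perfect matchings is \#P-hard \cite{Val79}, and the excluded graphs are trivial cases. This proves the claim.

\medskip\noindent\textbf{The instance.}
Given $a$ and $s$, put $L=2^NS$, $\eta=1/(100NL)$, and
\[
z_i(y_i)=\eta\big((N-i)L+2^{i-1}a_iy_i\big),\qquad
w(y)=\sum_{i=1}^N2^{1-i}z_i(y_i)=w(0)+\eta\,a\cdot y.
\]
For all $y\in\{0,1\}^N$ we have $0.01>z_1(y_1)>\dots>z_N(y_N)\ge0$, and so $0\le w(y)\le0.02$. Put
\[
\theta=w(0)+\eta s\in[0,0.02],\qquad p=\frac{6+\theta}{10+\theta}\in[0.6,0.61],\qquad \bar p=1-p.
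\]
The graph has root $R$ and edges
\[
RA,\quad RB,\quad AB,\quad BC,\quad RD,\qquad DY_i,\quad Y_iZ_i\quad(1\le i\le N).
\]
Its only cycle is $RAB$. The labels fall into the following independent groups.
\begin{itemize}
\item $R=C=1$ surely.
\item $A$ has mean $p$, and $B=1-A$.
\item $D$ has mean $\tau\in[0,1]$, a parameter that we will vary.
\item For each $i$, $Y_i$ has mean $7/8$, and $Z_i$ has conditional mean $z_i(Y_i)$.
\end{itemize}
This distribution factorizes over the edges. Below, the value of a state is discounted from that state, so it is at most $2$. Whenever $R$ has been selected and $A,B$ have not, selecting $A,B,C$ in order earns
\begin{equation}\label{eq:abc}
p+\bar p/2+1/4\ge1.05.
\end{equation}
Let $W$ be the optimal value once exactly $R$ and $D$ have been selected. It depends neither on $\tau$ nor on the label of $D$. We first express $W$ through $F(s)$.

\medskip\noindent\textbf{After $D$, the nodes $Y_i$ may be selected first.}
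Consider a state whose selected nodes are $R$, $D$ and some of the $Y_i$. Selecting a leaf $Z_i$ has value at most $0.01+1$, so it is not optimal by \eqref{eq:abc}.

Suppose some $Y_i$ is unselected and $A$ is an optimal move. The unselected nodes induce a forest. Root the path $A$--$B$--$C$ at $A$, root every other component at its frontier node, and condition on the observed labels. Every continuation starting with $A$ is a policy for this forest, and every policy for this forest is a feasible continuation. Hence \textsc{Gittins} for this forest is an optimal continuation. By \eqref{eq:bounds}, each unselected $Y_i$ has index at least $1.75$, while every other root has index at most $1.61$. So some $Y_i$ is also an optimal move. If $B$ is an optimal move, root the path at $B$ and argue in the same way. By induction, some optimal continuation selects all the $Y_i$ and then $A$ or $B$.

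\medskip\noindent\textbf{The choice between $A$ and $B$.}
Let $y$ be the observed vector, and write $w=w(y)$. Once $A$ or $B$ is selected, the labels of $A,B,C$ are known and a forest with independent labels remains. In it, a node with label $1$ has index $2$, a childless node of mean $z$ has index $2z$, and $B$ with label $0$ has index $2/3$. By Theorem~\ref{thm:KO}, the best order starting with $A$ is $A,B,C,Z_1,\dots,Z_N$. The best order starting with $B$ is $B,A,C,Z_1,\dots,Z_N$ if $B=0$, and $B,C,Z_1,\dots,Z_N,A$ if $B=1$. Their values are
\begin{align*}
V_A&=p\Big(1+\frac14+\frac w8\Big)+\bar p\Big(\frac12+\frac14+\frac w8\Big)=\frac34+\frac p2+\frac w8,\\
V_B&=p\Big(\frac12+\frac14+\frac w8\Big)+\bar p\Big(1+\frac12+\frac w4\Big).
\end{align*}
Since $4p/\bar p=6+\theta$, we get $V_B-V_A=\bar p(w-\theta)/8=\bar p\eta(a\cdot y-s)/8$. Therefore
\begin{equation}\label{eq:W}
W=\frac74(1-2^{-N})+2^{-N}\Big(\frac34+\frac p2+\frac{\E w(Y)}8+\frac{\bar p\eta}8F(s)\Big),
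\end{equation}
where $\E w(Y)=w(0)+7\eta S/8$ is known.

\medskip\noindent\textbf{Recovering $W$ from optimal moves.}
After $R$, the available moves are $A$, $B$ and $D$. Move $D$ has value $\tau+W/2$. Let $Q(\tau)$ be the larger of the values of moves $A$ and $B$. Either move leaves a forest instance, so $Q(\tau)$ is computable in polynomial time by Lemma~\ref{lem:bits}.

The label of $D$ is independent of all others, so policies may ignore it without loss. The value of each such policy is affine in $\tau$, with slope in $[0,1]$. It follows that
\[
\Delta(\tau)=\tau+W/2-Q(\tau)
\]
is $1$-Lipschitz. By \eqref{eq:abc}, $\Delta(0)\le1-1.05<0$. By \eqref{eq:W} and $N\ge2$ we have $W\ge21/16$, while $Q(1)\le p+1\le1.61$. Thus $\Delta(1)>0$.

Bisect $[0,1]$, asking for an optimal second move at each midpoint $\tau$. The answer $D$ certifies $\Delta(\tau)\ge0$, and any other answer certifies $\Delta(\tau)\le0$. After $j$ queries we have $\tau_0$ with $\Delta(\tau_0)\le0\le\Delta(\tau_0+2^{-j})$. Then $2(Q(\tau_0)-\tau_0)$ is within $2^{1-j}$ of $W$. By \eqref{eq:W}, this gives $F(s)$ to within $2^{N+4-j}/(\bar p\eta)$. A polynomial number of queries makes the error less than $8^{-N}/2$. Since $8^NF(s)$ is an integer, rounding recovers $F(s)$ exactly.

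Finally, at $\tau=1$ the move $D$ is optimal, so $\OPT=3/2+W/4$. Hence $\OPT$ also determines $F(s)$.
\end{proof}

\end{document}
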